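# A Fully Polynomial Approximation Scheme for Multiplicative Programs with Arbitrarily Many Convex Factors of Bounded Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhao identified tractable multiplicative programs by showing that small relative condition numbers make a product of positive definite quadratic forms convex. We take up the question behind that result: *When can a product of many convex functions be minimized globally in polynomial time, even if it is not convex?* Let the factors be nonnegative, smooth and strongly convex on $R^n$, with condition numbers at most $\kappa$, and positive on a given convex body. First, we show that any polynomial of degree $\Delta$ in the factors with nonnegative coefficients can be minimized over the body to relative error $\varepsilon$. In the real-arithmetic oracle model, the cost is $C(\kappa)(\Delta/\varepsilon)^{\lfloor 2\kappa\rfloor/2}$ times a fixed polynomial in the problem size and $\log(1/\varepsilon)$. Neither the dimension nor the number of factors is restricted. Any number of constraints of the same form may be added, and they are met up to a factor $1+\varepsilon$. For positive factors, the method also approximates the Legendre-Fenchel transform of the product. Second, we prove that the exponent $\lfloor 2\kappa\rfloor/2$ is optimal in this model whenever $2\kappa$ is not an integer.

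**Keywords** Multiplicative programming · Convex analysis · Legendre-Fenchel transform · Condition numbers · Approximation schemes · Oracle complexity

## 1 Introduction

Products of convex functions are a standard source of nonconvexity in global optimization. Programs that contain them are known as multiplicative programs, and many exact algorithms have been designed for them (see e.g. [3, 12, 13]). Matsui [15] proved NP-hardness already for two linear factors. It is therefore important to know which multiplicative programs can be solved efficiently, at least approximately. Two kinds of answer have been given.

The first is to keep the number of factors fixed. Fully polynomial approximation schemes exist for two linear factors [7, 11], for a fixed number of linear factors or ratios [6], and for a broad class of functions of fixed rank [17]. Like the scheme of Vavasis [22] for quadratic programs with few negative eigenvalues, they search a low-dimensional space that is known in advance and carries all the nonconvexity. The cost is exponential in the dimension of that space.

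The second is to prove that the product is convex. Starting from a question of Hiriart-Urruty [10], Zhao [23, 24] showed that a product of $m$ positive definite quadratic forms is convex when their relative condition numbers lie below an explicit bound. He also computed its Legendre-Fenchel transform (LF-transform),
$$f^*(x)=\sup_{y\in R^n}\ x^Ty-f(y),$$
under the convexity assumption. Lin and Sinnamon [14] improved the bound and made it exact for two factors. Convexity of high sublevel sets of products of squared distances is studied in [16].

This route has a definite limit. Two forms can have a nonconvex product once their relative condition number exceeds $17+12\sqrt2$ [24, Proposition 2.6]. When the factors have different minimizers, even perfect conditioning does not help: for distinct points $a_i$ and small $\delta>0$, the function $\prod_{i=1}^m(\|y-a_i\|^2+\delta)$ has at least $m$ separate local minima.

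The purpose given in [24] for studying convexity was to find tractable multiplicative programs, and general convex factors were left as an open challenge. This suggests the following question: *does a bound on the condition numbers make a multiplicative program tractable, even when it does not make it convex?* We show that it does, for every fixed bound. We treat the general problem
$$\min_{y\in K}\ H\big(y,\log f_1(y),\dots,\log f_m(y)\big),\tag{1}$$
where $K$ is a convex body and $H$ is convex and nondecreasing in its last $m$ arguments. The factors $f_i$ are nonnegative, smooth and strongly convex on $R^n$, with condition numbers at most $\kappa$ in a common Euclidean norm, and they are positive on $K$. Problem (1) covers products, sums of products, maxima of such sums, and sums of ratios with positive concave denominators.

There are two main results, both in the real-arithmetic oracle model.

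- Theorem 4.1 solves (1) up to a relative error $\varepsilon$ in each factor, under standard bounds on the size of the data. The cost is $C(\kappa)\,\varepsilon^{-\lfloor2\kappa\rfloor/2}$ times a fixed polynomial in $n$, $m$ and the logarithms of the numerical parameters. This gives a fully polynomial approximation scheme with any number of factors and of approximately satisfied multiplicative constraints (Corollary 4.2). It also approximates the LF-transform of a product of positive factors without any convexity assumption on the product (Corollary 4.3).
- Theorem 5.1 shows that, for $\kappa>1$, every algorithm needs $\Omega(\varepsilon^{-(\lceil2\kappa\rceil-1)/2})$ evaluations, even for a single product over a ball. The two exponents agree whenever $2\kappa$ is not an integer.

Thus the condition number takes over the role that the number of factors plays in the schemes cited above. To our knowledge, no fully polynomial scheme has been published for problem (1) with unrestricted $m$ and $n$.

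The proof starts from a simple observation. The Hessian of $\log f_i$ dominates a positive multiple of $I-uu^T$ with $\|u\|^2\le2\kappa$. In the language of Harvey and Lawson [9], $\log f_i$ is $p$-plurisubharmonic for $p\ge2\kappa$. The difficulty is that $u$ depends on both $i$ and $y$, so no low-dimensional search space is given in advance. We work in the semidefinite relaxation of Shor [21] and look for a relaxed solution whose covariance is either small or spread over more than $2\kappa$ dimensions. In both cases its mean is a good point. Theorem 3.3 finds such a solution while learning the directions along which to branch.

Several ingredients come from elsewhere. Rounding by conditioning on dominant directions of a pseudo-distribution is familiar from [1, 2]. Lemmas 3.1 and 3.2 use the potential arguments of Novikoff [20] and Blackwell [4]. The logarithmic change of variables is that of geometric programming [5], and the lower bound uses the hidden-bump method of [18].

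Section 2 constructs two local models of $\log f_i$. Section 3 develops the search procedure. Section 4 proves the approximation theorem and its corollaries, and Section 5 proves the lower bound. Section 6 concludes.

## 2 How Far Is the Logarithm of a Factor from Being Convex?

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, $\|\cdot\|_F$ for the Frobenius norm, and $\langle X,Y\rangle=\operatorname{tr}(XY)$ for symmetric matrices. The closed ball with center $c$ and radius $R$ is $\mathbb B(c,R)$. The symbols $C(\kappa)$ and $C(\tau)$ denote constants that depend only on their argument and may change from line to line.

For $\kappa\ge1$, let $\mathcal F_\kappa$ be the class of differentiable functions $f:R^n\to[0,\infty)$ such that
$$\tfrac12\|d\|^2\le f(y+d)-f(y)-\nabla f(y)^Td\le\tfrac\kappa2\|d\|^2\qquad\text{for all }y,d\in R^n.\tag{2}$$
A nonnegative function that is $\sigma$-strongly convex with a $\kappa\sigma$-Lipschitz gradient belongs to $\mathcal F_\kappa$ after division by $\sigma$. In (1), such a division only translates an argument of $H$. We assume that the moduli $\sigma$ of the factors are known and have been divided out.

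The gradient of $f\in\mathcal F_\kappa$ is $\kappa$-Lipschitz [19, Theorem 2.1.5]. Moreover,
$$\|\nabla f(y)\|^2\le2\kappa f(y),\qquad \big|\sqrt{f(y+d)}-\sqrt{f(y)}\big|\le\sqrt{\kappa/2}\,\|d\|.\tag{3}$$
The first inequality follows from $f\ge0$ and (2) with $d=-\nabla f(y)/\kappa$. Substituting it into the upper bound in (2) gives the second.

A *moment pair* is a pair $\mu=(\bar y,Y)$ of a vector and a symmetric matrix with $Y\succeq\bar y\bar y^T$. It consists of the first two moments of some random vector $y$. Hence $E_\mu p$ is defined for every polynomial $p$ of degree at most two, and it is affine in $\mu$. Put
$$\Sigma_\mu=Y-\bar y\bar y^T,\qquad D_\mu(c)=E_\mu(y-c)(y-c)^T,\qquad \rho_\mu(c)=\sqrt{\operatorname{tr}D_\mu(c)}.$$
Then
$$D_\mu(c)=\Sigma_\mu+(\bar y-c)(\bar y-c)^T,\qquad\text{so}\qquad\|\bar y-c\|^2\le\|D_\mu(c)\|.\tag{4}$$
By Minkowski's inequality, $\rho_\mu$ is 1-Lipschitz. We write $\bar y_\mu$ for the mean when the pair must be named.

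The first model is crude, but it is valid on a large ball.

**Lemma 2.1** *There is $\tau_0=\tau_0(\kappa)\ge 1$ with the following property. Given $f\in\mathcal F_\kappa$, $c\in R^n$ and $r>0$, one can compute from $f(c)$ and $\nabla f(c)$ a quadratic polynomial $p$ such that*

(i) *$p(y)\le\log f(y)$ whenever $\|y-c\|\le3r$ and $f(y)\ge r^2$;*

(ii) *$\log f(\bar y_\mu)\le E_\mu p$ whenever $\tau_0\|D_\mu(c)\|\le\operatorname{tr}D_\mu(c)$;*

(iii) *$\|\nabla p(c)\|\le C(\kappa)/r$ and $\|\nabla^2p\|\le C(\kappa)/r^2$.*

*Proof* Let $\phi:R\to R$ equal the logarithm on $[r^2,\infty)$ and its tangent line at $r^2$ elsewhere. Then $\phi$ is increasing and concave, $\phi\ge\log$, and $\phi'(t)=1/\max\{t,r^2\}$. Put
$$t_0=f(c),\quad g=\nabla f(c),\quad b=\max\{t_0,r^2\},\quad M=4\log(10\kappa),\quad\beta=\frac1{36M},$$
and define
$$p(c+d)=\phi(t_0)+\frac1b\left(g^Td+\frac\beta2\|d\|^2-\frac{2M}b(g^Td)^2\right).$$
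Since $\|g\|^2\le2\kappa b$ and $b\ge r^2$, (iii) holds.

For (i), let $y=c+d$ and $x=g^Td+\beta\|d\|^2$, so that $f(y)\ge t_0+x$. We claim that
$$\log f(y)=\phi(f(y))\ge\phi(t_0)+\frac xb-\frac{Mx^2}{b^2}.\tag{5}$$
If $x\ge-b/2$, then $\max\{t,r^2\}\ge b/2$ for all $t$ between $t_0$ and $t_0+x$. Thus $\phi'$ is $4/b^2$-Lipschitz on that interval. Now (5) follows from $\phi(f(y))\ge\phi(t_0+x)$ and $M\ge2$.

If $x<-b/2$, the right side of (5) is at most $\log b-\log(10\kappa)$. By (3),
$$\sqrt b\le\sqrt{f(y)}+3r\sqrt{\kappa/2}\le\sqrt{10\kappa f(y)},$$
so (5) holds again.

Since $\|d\|^2\le9b$, we have
$$\frac{Mx^2}b\le\frac{2M}b(g^Td)^2+18M\beta^2\|d\|^2=\frac{2M}b(g^Td)^2+\frac\beta2\|d\|^2.$$
Together with (5), this proves (i).

For (ii), write $D=D_\mu(c)$ and $u=\bar y_\mu-c$. The concavity of $\phi$, (2) and (4) give
$$\log f(\bar y_\mu)\le\phi(t_0)+\frac1b\Big(g^Tu+\frac\kappa2\|D\|\Big).$$
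On the other hand,
$$E_\mu p\ge\phi(t_0)+\frac1b\Big(g^Tu+\frac\beta2\operatorname{tr}D-4M\kappa\|D\|\Big).$$
So $\tau_0=\kappa(1+8M)/\beta$ suffices. □

The second model is valid only on a small ball, but it has the right constant.

**Lemma 2.2** *Let $\tau>2\kappa$. There is $\eta=\eta(\kappa,\tau)\in(0,1/\sqrt{2\kappa}\,]$ with the following property. Let $f\in\mathcal F_\kappa$, $f(c)>0$ and $g=\nabla f(c)$. Then*
$$\Lambda(\mu)=\log f(\bar y_\mu)+\frac1{2f(c)}\left(\frac{2\kappa}\tau\operatorname{tr}\Sigma_\mu-\frac{g^T\Sigma_\mu g}{f(c)}\right)$$
*is a convex function on the moment pairs with $\|\bar y_\mu-c\|\le\eta\sqrt{f(c)}$, and*
$$-\frac{\kappa}{\tau f(c)}\big(\tau\|\Sigma_\mu\|-\operatorname{tr}\Sigma_\mu\big)\le\Lambda(\mu)-\log f(\bar y_\mu)\le\frac{\operatorname{tr}\Sigma_\mu}{2f(c)}.\tag{6}$$

*Proof* The bounds (6) follow from $0\le g^T\Sigma_\mu g\le2\kappa f(c)\|\Sigma_\mu\|$. Define
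$$\pi(c+d)=\frac1{2f(c)}\left(\frac{2\kappa}\tau\|d\|^2-\frac{(g^Td)^2}{f(c)}\right).$$
Then $\Lambda(\mu)=(\log f-\pi)(\bar y_\mu)+E_\mu\pi$. It therefore suffices to show that $\log f-\pi$ is convex on $\mathbb B(c,\eta\sqrt{f(c)})$.

By (3), $f$ is positive on this ball. Restrict all functions to a segment in the ball with unit direction $v$. The derivative of $\log f$ along the segment is Lipschitz, and at almost every point $y$ of the segment,
$$f(c)\,(\log f-\pi)''\ge\lambda-\lambda^2x^2-\frac{2\kappa}\tau+x_0^2,$$
where
$$\lambda=\frac{f(c)}{f(y)},\qquad x=\frac{\nabla f(y)^Tv}{\sqrt{f(c)}},\qquad x_0=\frac{g^Tv}{\sqrt{f(c)}}.$$
We have $|x_0|\le\sqrt{2\kappa}$, $|x-x_0|\le\kappa\eta$ and $|\lambda^{-1/2}-1|\le\eta\sqrt{\kappa/2}$. As $\eta\to0$, the lower bound therefore tends to $1-2\kappa/\tau>0$, uniformly in $n$, $f$, $c$, $y$ and $v$. □

## 3 A Search for Small or Spread Covariance

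Inequality (6) shows that little is lost by passing from $\mu$ to its mean if $\tau\|\Sigma_\mu\|-\operatorname{tr}\Sigma_\mu$ is small or negative. This section shows how to find such a pair in a convex set $\mathcal C$ of moment pairs. The results do not refer to products.

A *query* is a list of at most three conditions on $y$, each of the form
$$\|B(y-a)\|\le\beta\qquad\text{or}\qquad\|B(y-a)\|\ge\beta,$$
where $B$ is a matrix and $\beta>0$. Its *resolution* is the smallest of the numbers $\beta/\|B\|$.

A *solver* for $\mathcal C$ answers a query either with "no" or with a pair $\mu\in\mathcal C$ that satisfies every condition in the relaxed form
$$\big(E_\mu\|B(y-a)\|^2\big)^{1/2}\le2\beta\qquad\text{or}\qquad\big(E_\mu\|B(y-a)\|^2\big)^{1/2}\ge\beta/2,$$
respectively. After squaring, these are linear inequalities in $\mu$, so a query is a convex feasibility problem. The solver is *sound at* $y^*$ if it never answers "no" to a query whose conditions all hold at $y^*$.

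**Lemma 3.1** *For every $\tau\ge1$ there are $\gamma\in(0,1)$ and $N$, depending only on $\tau$, with the following property. Given $c\in R^n$ and $R>0$, at most $N$ queries of resolution at least $R/N$ produce either*

(a) *a pair $\mu\in\mathcal C$ with $\tau\|D_\mu(c)\|\le\operatorname{tr}D_\mu(c)$, or*

(b) *a list of at most $N$ points such that, if the solver is sound at $y^*\in\mathbb B(c,R)$, one of them is within $(1-\gamma)R$ of $y^*$.*

*Proof* By translation and scaling, assume $c=0$ and $R=1$. Let $J=\lceil6144\tau^2\rceil$ and $S_0=0$. For $j=1,\dots,J$, ask the query
$$\|y\|\le1,\qquad\|y\|\ge\tfrac12,\qquad\|S_{j-1}^{1/2}y\|\le1.$$
If the answer is a pair $\mu_j$, put $D_j=D_{\mu_j}(0)$ and $S_j=S_{j-1}+D_j$. Then $1/16\le\operatorname{tr}D_j\le4$ and $\langle S_{j-1},D_j\rangle\le4$, so
$$\|S_j\|_F^2\le\|S_{j-1}\|_F^2+24.$$
If all $J$ answers are pairs, then $\tau\|S_J\|\le\tau\sqrt{24J}\le J/16\le\operatorname{tr}S_J$. The average of the $\mu_j$ then satisfies (a).

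Otherwise, stop at the first "no" and let $S$ be the current matrix. Since $\operatorname{tr}S\le4J$, an orthonormal eigenbasis of $S$ has at most $8J$ vectors $v$ with eigenvalue above $1/2$. List the origin and the points $\pm v/\sqrt{8J}$ for these $v$.

Suppose the solver is sound at $y^*\in\mathbb B(0,1)$. If $\|y^*\|<1/2$, the origin is close enough. If not, then $(y^*)^TSy^*>1$. Eigenvalues at most $1/2$ contribute at most $1/2$ to this quantity. Hence one of the selected vectors satisfies $(v^Ty^*)^2>1/(8J)$, and one of $\pm v/\sqrt{8J}$ has squared distance at most $1-1/(8J)$ from $y^*$. Take $N=16J+1$ and $1-\gamma=\sqrt{1-1/(8J)}$. □

We may apply the lemma again at each listed point with the smaller radius, and continue until the radius is at most $\theta R$, for a given $\theta\in(0,1)$. We call this *refining* the ball. It either meets outcome (a) or ends with a list of centers. The number of queries and the length of the list are bounded in terms of $\tau$ and $\theta$.

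Refinement alone would give a polynomial algorithm with a poor exponent. To obtain the optimal exponent, we branch in only $\lfloor\tau\rfloor$ directions and change them when they prove inadequate. The next lemma will bound the number of changes.

**Lemma 3.2** *Let $k\ge1$ be an integer. Let $G_1,\dots,G_J\succeq0$ have trace one, and put $S_j=G_1+\dots+G_j$, with $S_0=0$. Let $P_j$ be the orthogonal projector onto the span of $\min\{k,n\}$ leading orthonormal eigenvectors of $S_{j-1}$. If $\langle P_j,G_j\rangle\le1/J$ for all $j$, then*
$$\|S_J\|\le\frac J{k+1}+\sqrt{3J}.$$

*Proof* Let $X_j$ be the positive part of $S_j-\frac j{k+1}I$. As $\operatorname{tr}S_j=j$, at most $k$ eigenvalues of $S_j$ exceed $j/(k+1)$. Hence $0\preceq X_j\preceq jP_{j+1}$ for $j<J$. Also,
$$S_{j+1}-\tfrac{j+1}{k+1}I\preceq X_j+G_{j+1}.$$
By the monotonicity of eigenvalues,
$$\|X_{j+1}\|_F^2\le\|X_j+G_{j+1}\|_F^2\le\|X_j\|_F^2+2j/J+1.$$
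Thus $\|X_J\|_F^2\le3J$. □

We can now prove the search theorem. Its bound does not depend on the dimension.

**Theorem 3.3** *Let $\tau\ge1$ and $k=\lfloor\tau\rfloor$. Given $c\in R^n$, $R>0$, $\delta>0$ and a solver for $\mathcal C$, there is a deterministic algorithm that makes at most $C(\tau)(1+R/\delta)^k$ queries, all of resolution at least $\min\{R,\delta\}/C(\tau)$. It either fails or returns $\mu\in\mathcal C$ with*
$$\tau\|\Sigma_\mu\|\le\operatorname{tr}\Sigma_\mu+\delta^2.\tag{7}$$
*If the solver is sound, for queries of that resolution, at some $y^*\in\mathbb B(c,R)$, then the algorithm does not fail.*

*Proof* Since $\tau<k+1$, we can fix an integer $J$ with
$$J\Big(1-\frac\tau{k+1}\Big)\ge3\tau\sqrt J+112^2.\tag{8}$$
Put $M=16\sqrt{kJ}$, $h_0=\delta/(4M\sqrt\tau)$ and $l=\min\{k,n\}$.

*The algorithm.* The algorithm is a recursion of depth $J$. A *stage* receives a center $c$, a radius $R$ and a matrix $S\succeq0$. The first stage receives the given $c$ and $R$, and $S=0$.

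Let $V$ be spanned by $l$ leading orthonormal eigenvectors of $S$, and let $P$ be the projector onto $V$. The stage processes dyadic subcubes of a root cube in $V$ with center $Pc$ and half-side $R$. Each cube $Q$ carries a point $c_Q\in R^n$, and the root carries $c$. A cube with center $a$ and half-side $h$ is processed as follows.

1. Ask the query
$$\|y-c_Q\|\le2Mh,\qquad\|P(y-a)\|\le\sqrt k\,h.\tag{9}$$
If the answer is "no", discard $Q$. Otherwise let $\mu'$ be the answer and $z$ its mean. If $h\le h_0$, return $\mu'$.

2. Ask (9) together with $\|y-z\|\ge Mh$. If the answer is "no", split $Q$ into $2^l$ cubes of half-side $h/2$, let each carry $z$, and process them.

3. If instead the answer is a pair $\mu''$, put $\mu=(\mu'+\mu'')/2$. Refine $\mathbb B(c_Q,2Mh)$ to radius $h/2$, using Lemma 3.1 with $\tau+1$ in place of $\tau$. If outcome (a) occurs, return its pair. Otherwise, for each listed center $c'$, record $(\mu,c',h)$ and start a new stage with center $c'$, radius $h/2$ and matrix $S+D_\mu(c')/\rho_\mu(c')^2$.

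Once a branch has $J$ records $(\mu_j,c_j,h_j)$, it starts no further stage. Instead it forms
$$\hat\mu=\frac1W\sum_{j=1}^J\rho_j^{-2}\mu_j,\qquad\text{where }\ \rho_j=\rho_{\mu_j}(c_j),\quad W=\sum_{j=1}^J\rho_j^{-2},\tag{10}$$
and returns $\hat\mu$ if it satisfies (7). Any return ends the whole algorithm. If all branches end without a return, the algorithm fails.

The divisions above are legitimate. Indeed, in step 3,
$$\operatorname{tr}\Sigma_\mu\ge\tfrac12\operatorname{tr}\Sigma_{\mu''}+\tfrac14\|\bar y_{\mu''}-z\|^2\ge\tfrac14\rho_{\mu''}(z)^2\ge\frac{M^2h^2}{16}.\tag{11}$$

Every returned pair lies in $\mathcal C$ and satisfies (7). In step 1 this follows from $\tau\|\Sigma_{\mu'}\|\le16\tau M^2h_0^2=\delta^2$. In outcome (a) of step 3, the returned pair has a second moment matrix $D$ with $(\tau+1)\|D\|\le\operatorname{tr}D$. Then (4) gives $\operatorname{tr}\Sigma\ge\operatorname{tr}D-\|D\|\ge\tau\|\Sigma\|$.

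*The number of queries.* Let $Z=Z(\tau)$ bound both the number of queries and the list length of a refinement in step 3. We claim that a stage of radius $R$ with $i$ records still to be made uses at most $C_i\max\{1,R/h_0\}^l$ queries, including those of its descendants. Here $C_0=0$.

Only cubes with $h>h_0$ are split, and there are at most $2(R/h_0)^l$ of them. So the stage processes at most $1+2^{l+1}(R/h_0)^l$ cubes, with at most two queries each in steps 1 and 2. The cubes that reach step 3 have $h>h_0$ and disjoint interiors. Comparing volumes gives $\sum(h/h_0)^l\le(R/h_0)^l$, where the sum is over these cubes. Each of them accounts for at most $Z+ZC_{i-1}(h/h_0)^l$ further queries. The claim follows with
$$C_i=2+2^{k+2}+Z+ZC_{i-1}.$$
Taking $i=J$ gives the query bound. Every processed cube has $h\ge\min\{R,h_0/2\}$, where $R$ is the initial radius, and this gives the resolution bound.

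*Success.* Let the solver be sound at $y^*$, and suppose that the algorithm fails. Call a cube *correct* if $Py^*\in Q$ and $\|y^*-c_Q\|\le2Mh$. The root of a stage is correct if the ball of that stage contains $y^*$.

A correct cube is not discarded, since $y^*$ satisfies (9). If it is split, then $\|y^*-z\|<Mh$, so one of its children is correct. A correct cube with $h\le h_0$ would cause a return. Hence some correct cube reaches step 3, and the refinement lists a center within $h/2$ of $y^*$.

By induction, some branch has $J$ records that all come from correct cubes and satisfy
$$\|c_j-y^*\|\le h_j/2,\qquad h_{j+1}\le h_j/2.$$
We show that the pair (10) of this branch satisfies (7), which is a contradiction.

The pair $\mu_j$ satisfies the relaxed form of (9). Together with (11) and Minkowski's inequality, this gives
$$\tfrac14Mh_j\le\rho_j\le4Mh_j+2Mh_j+\tfrac12h_j\le7Mh_j.\tag{12}$$
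Let $P_j$ be the projector of the $j$th stage. In the same way,
$$\big(E_{\mu_j}\|P_j(y-c_j)\|^2\big)^{1/2}\le2\sqrt k\,h_j+\sqrt k\,h_j+\tfrac12h_j\le4\sqrt k\,h_j.$$
Hence the matrices $G_j=D_{\mu_j}(c_j)/\rho_j^2$ satisfy $\langle P_j,G_j\rangle\le256k/M^2=1/J$. Lemma 3.2 therefore applies to $S_J=\sum_jG_j$.

Next we move all the centers to $y^*$. The vector $u_j=c_j-y^*$ has norm at most $2\rho_j/M$ by (12), and $v_j=\bar y_{\mu_j}-c_j$ has norm at most $\rho_j$. So the matrix
$$D_{\mu_j}(y^*)-D_{\mu_j}(c_j)=v_ju_j^T+u_jv_j^T+u_ju_j^T$$
has trace norm at most $8\rho_j^2/M$. With $D=D_{\hat\mu}(y^*)$, it follows that $WD-S_J$ has trace norm at most $8J/M\le\sqrt J/2$. Thus
$$W\operatorname{tr}D\ge J-\tfrac12\sqrt J,\qquad W\|D\|\le\frac J{k+1}+\sqrt{3J}+\tfrac12\sqrt J.\tag{13}$$

Finally, the geometric decay of the $h_j$ keeps the mean of $\hat\mu$ close to $y^*$. By (12),
$$\sum_j\rho_j^{-1}\le\frac8{Mh_J}\le\frac{56}{\rho_J}\le56\sqrt W.$$
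Since $\|\bar y_{\mu_j}-y^*\|\le2\rho_j$, we obtain $W\|\bar y_{\hat\mu}-y^*\|^2\le112^2$. Combining this with (4), (13) and (8) yields
$$W\big(\operatorname{tr}\Sigma_{\hat\mu}-\tau\|\Sigma_{\hat\mu}\|\big)\ge J\Big(1-\frac\tau{k+1}\Big)-3\tau\sqrt J-112^2\ge0.$$
So $\hat\mu$ satisfies (7). □

It remains to build a solver. From now on, *cost* means the number of oracle calls and operations on real numbers. The operations are arithmetic, comparisons, elementary functions, and spectral decompositions of symmetric matrices, the last charged a polynomial in the matrix size. The symbol $\operatorname{poly}$ denotes a polynomial whose degree and coefficients are absolute constants. For $L\ge1$, an *$L$-body* is a compact convex subset of $\mathbb B(0,e^L)$ that contains a ball of radius $e^{-L}$.

**Lemma 3.4** *Let $\mathcal C$ be a convex set of moment pairs given by a separation oracle, and let $L\ge1$ and $0<\vartheta\le1$. There is a solver for $\mathcal C$, of cost $\operatorname{poly}(n,L,\log(1/\vartheta))$ per query, with the following property. If $K$ is an $L$-body, $y^*\in K$, and*
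$$\mathcal N:=\{\mu:\ \bar y_\mu\in K,\ \rho_\mu(y^*)\le\vartheta\}\subseteq\mathcal C,\tag{14}$$
*then the solver is sound at $y^*$ for queries of resolution at least $2\vartheta$.*

*Proof* The admissible answers to a query form a convex set with a separation oracle. Suppose that (14) holds, that $y^*$ satisfies the query, and that the resolution is at least $2\vartheta$. For $\mu\in\mathcal N$, Minkowski's inequality gives
$$\Big|\big(E_\mu\|B(y-a)\|^2\big)^{1/2}-\|B(y^*-a)\|\Big|\le\|B\|\vartheta\le\beta/2.$$
So every pair in $\mathcal N$ is admissible.

The set $\mathcal N$ lies in the ball of radius $3e^{2L}$ about the origin. By a homothety at $y^*$, the set $K\cap\mathbb B(y^*,\vartheta/2)$ contains a ball of radius $\vartheta e^{-2L}/4$. Every pair with mean in this ball and with $\|\Sigma-\vartheta^2I/(4n)\|_F\le\vartheta^2/(4n)$ belongs to $\mathcal N$. The map $(\bar y,\Sigma)\mapsto(\bar y,\Sigma+\bar y\bar y^T)$ preserves volume. Hence the volume of $\mathcal N$ is at least $\exp(-\operatorname{poly}(n,L,\log(1/\vartheta)))$.

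Run the ellipsoid method [8] from the enclosing ball. Return the first admissible center, and answer "no" if the volume falls below this lower bound first. □

## 4 Global Minimization and the Legendre-Fenchel Transform

We now state the assumptions on (1) precisely. The factors $f_1,\dots,f_m\in\mathcal F_\kappa$ are given by oracles for their values and gradients. The set $K$ is an $L$-body given by a separation oracle. The function $H:K\times R^m\to R$ is convex, is nondecreasing in each of its last $m$ arguments, and is given by an oracle for values and subgradients. Write $\ell=(\log f_1,\dots,\log f_m)$ and $\mathbf 1=(1,\dots,1)$, and put
$$\Psi_\varepsilon(y)=H(y,\ell(y)-\varepsilon\mathbf 1),\qquad\Psi=\Psi_0,\qquad\Psi^*=\min_K\Psi.$$
The known number $L$ also measures the size of the remaining data. We require that
$$\|\ell(y)\|_\infty\le L,\qquad|\Psi(y)|\le e^L,\qquad H(y',s)\le\Psi(y)+e^L\big(\|y'-y\|+\|s-\ell(y)\|_\infty\big)\tag{15}$$
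for all $y,y'\in K$ and all $s$ with $\|s-\ell(y)\|_\infty\le1$. Thus $L$ is logarithmic in the radii, function values and Lipschitz constant.

**Theorem 4.1** *Under these assumptions, for any $\varepsilon,\xi\in(0,1)$, a deterministic algorithm finds $y\in K$ with*
$$\Psi_\varepsilon(y)\le\Psi^*+\xi$$
*at cost at most*
$$C(\kappa)\ \varepsilon^{-\lfloor2\kappa\rfloor/2}\ \operatorname{poly}\Big(n,m,L,\log\frac1{\varepsilon\xi}\Big).$$

*Proof* We construct a test for a level $t$. The test either fails or returns $y\in K$ with $\Psi_\varepsilon(y)\le t+\xi/2$, and it does not fail if $t\ge\Psi^*$. Bisection on $[-e^L,e^L]$ then maintains a lower endpoint at most $\Psi^*$ and an upper endpoint at which the test succeeded. When the endpoints are within $\xi/2$ of each other, the theorem follows.

Fix $\tau$ with $2\kappa<\tau<\lfloor2\kappa\rfloor+1$. Take $\tau_0$ and $\eta$ from Lemmas 2.1 and 2.2. Let $y^*$ be a minimizer of $\Psi$ on $K$. It is used only in the analysis.

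*Step 1: initial balls.* Let $r$ be the integer power of two with
$$r^2\le\min_if_i(y^*)<4r^2.$$
By (15), $e^{-L/2}/2<r\le e^{L/2}$, so there are $O(L)$ possible values of $r$. Let $i$ attain the minimum, and let $z_i$ minimize $f_i$ on $R^n$. By (2) and $f_i\ge0$,
$$\|y^*-z_i\|^2\le2f_i(y^*)<8r^2.$$
In particular, $\|z_i\|\le e^{O(L)}$. Gradient descent from the origin finds a point $c$ within $r/8$ of $z_i$ in $O(\kappa L)$ steps [19, Theorem 2.1.15]. Then $y^*\in\mathbb B(c,3r)$. The test runs Steps 2 and 3 for all $O(mL)$ choices of $(i,r)$.

*Step 2: localization.* Refine $\mathbb B(c,3r)$ to radius $\eta r/4$, using Lemma 3.1 with parameter $\tau_0$. In an application with current center $c$, use the convex set
$$\mathcal C_c=\big\{\mu:\ \bar y_\mu\in K,\ \ H(\bar y_\mu,E_\mu p_1,\dots,E_\mu p_m)\le t+\xi/2\big\},$$
where $p_i$ is the polynomial of Lemma 2.1 for $(f_i,c,r)$. If outcome (a) occurs, then Lemma 2.1(ii) and the monotonicity of $H$ give $\Psi_\varepsilon(\bar y_\mu)\le\Psi(\bar y_\mu)\le t+\xi/2$. In that case return $\bar y_\mu$. Otherwise we obtain at most $C(\kappa)$ centers.

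*Step 3: search.* Discard each center $c$ with $f_i(c)<r^2/4$ for some $i$. For each remaining center, let $\Lambda_i$ be the function of Lemma 2.2 for $(f_i,c)$, and put
$$\mathcal C'_c=\big\{\mu:\ \bar y_\mu\in K\cap\mathbb B(c,\eta r/2),\ \ H(\bar y_\mu,\Lambda_1(\mu),\dots,\Lambda_m(\mu))\le t+\xi/2\big\}.$$
This set is convex, because the $\Lambda_i$ are convex for such means and $H$ is convex and nondecreasing in them.

Apply Theorem 3.3 to $\mathcal C'_c$ with $R=\eta r/4$ and $\delta^2=\varepsilon r^2/2$. This takes at most $C(\kappa)\varepsilon^{-\lfloor2\kappa\rfloor/2}$ queries. If a pair $\mu$ is returned, then (6) and (7) give
$$\Lambda_i(\mu)\ge\ell_i(\bar y_\mu)-2\delta^2/r^2=\ell_i(\bar y_\mu)-\varepsilon\qquad\text{for all }i.$$
Hence $\Psi_\varepsilon(\bar y_\mu)\le t+\xi/2$, and we return $\bar y_\mu$. If no branch returns a point, the test fails.

*The solvers.* The sets $\mathcal C_c$ and $\mathcal C'_c$ have separation oracles of cost $\operatorname{poly}(n,m)$. These are obtained from the given oracles, the chain rule, and a spectral decomposition of $\Sigma_\mu$. We use the solver of Lemma 3.4 with
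$$\vartheta=\xi\sqrt\varepsilon\,e^{-2L}/C_0,$$
where $C_0$ is sufficiently large in terms of $\kappa$. All queries have resolution at least $\sqrt\varepsilon\,r/C(\kappa)\ge2\vartheta$, and $\vartheta\le\eta r/4$. The stated cost follows.

*The test does not fail if $t\ge\Psi^*$.* Take the choice of $(i,r)$ described in Step 1, so that all factors are at least $r^2$ at $y^*$. Let $\mu$ belong to the set $\mathcal N$ in (14).

If $\|c-y^*\|\le3r$, then parts (i) and (iii) of Lemma 2.1 give, for all $i$,
$$E_\mu p_i\le p_i(y^*)+C(\kappa)\vartheta/r\le\ell_i(y^*)+C(\kappa)\vartheta/r.$$
By the monotonicity of $H$, (15) and the choice of $\vartheta$, it follows that $\mu\in\mathcal C_c$. So the solver is sound at $y^*$ for every such center. Consequently, Step 2 either returns a point or lists a center $c$ with $\|c-y^*\|\le\eta r/4$.

For this center, (3) gives $\sqrt{f_i(c)}\ge r/2$ for all $i$, so it is not discarded. For $\mu\in\mathcal N$ we have $\bar y_\mu\in\mathbb B(c,\eta r/2)$. By (6) and (3),
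$$\Lambda_i(\mu)\le\ell_i(\bar y_\mu)+2\vartheta^2/r^2\le\ell_i(y^*)+C(\kappa)\vartheta/r.$$
As before, $\mathcal N\subseteq\mathcal C'_c$. The solver is therefore sound at $y^*$, and Theorem 3.3 returns a pair. □

The first consequence is the approximation scheme for multiplicative programs.

**Corollary 4.2** *Let $F=(f_1,\dots,f_m)$ with $f_i\in\mathcal F_\kappa$, and let $K$ be an $L$-body, all given by oracles. Let $\Phi_0,\dots,\Phi_q$ be polynomials in $m$ variables with nonnegative coefficients, of degree at most $\Delta\ge1$, and with $N$ monomials in total. Assume that $|\log f_i|\le L$ and $|\log\Phi_j(F)|\le L$ on $K$, and that the problem*
$$v^*=\min\{\Phi_0(F(y)):\ y\in K,\ \ \Phi_j(F(y))\le1,\ j=1,\dots,q\}$$
*is feasible. Then, for $\varepsilon\in(0,1)$, one can find $y\in K$ with*
$$\Phi_0(F(y))\le(1+\varepsilon)v^*,\qquad\Phi_j(F(y))\le1+\varepsilon\quad(j=1,\dots,q)$$
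*at cost $C(\kappa)(\Delta/\varepsilon)^{\lfloor2\kappa\rfloor/2}\operatorname{poly}(n,m,N,L,\log(\Delta/\varepsilon))$.*

*Proof* Write $e^s=(e^{s_1},\dots,e^{s_m})$. For $u\in[-L,L]$, put
$$H(y,s)=\Delta^{-1}\max\{\log\Phi_0(e^s)-u,\ \log\Phi_1(e^s),\dots,\log\Phi_q(e^s)\}.$$
This function is convex, nondecreasing and 1-Lipschitz for $\|\cdot\|_\infty$. Theorem 4.1, with both tolerances equal to $\varepsilon/(8\Delta)$, gives $y$ with $\Psi(y)\le\Psi^*+\varepsilon/(4\Delta)$.

Accept $u$ if $\Psi(y)\le\varepsilon/(4\Delta)$. Every $u\ge\log v^*$ is accepted, since then $\Psi^*\le0$. Bisection therefore finds an accepted $u\le\log v^*+\varepsilon/4$. The corresponding point has the required properties, because $e^{\varepsilon/2}\le1+\varepsilon$. □

The next consequence treats the LF-transform of a product of general factors.

**Corollary 4.3** *Let $f=\prod_{i=1}^mf_i$ with $f_i\in\mathcal F_\kappa$. Assume that $\min f_i\ge e^{-L}$, $f_i(0)\le e^L$ and $\|x\|\le e^L$. For $\varepsilon,\xi\in(0,1)$, one can compute a number $v$ with*
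$$f^*(x)-\xi\le v\le\big((1-\varepsilon)f\big)^*(x)$$
*at cost $C(\kappa)(m/\varepsilon)^{\lfloor2\kappa\rfloor/2}\operatorname{poly}(n,m,L,\log(1/(\varepsilon\xi)))$.*

*Proof* By (2), the minimizer of $f_1$ has norm at most $\sqrt{2e^L}$. Hence
$$f(y)\ge\tfrac12e^{-(m-1)L}\big(\|y\|-\sqrt{2e^L}\big)_+^2.$$
So $x^Ty-f(y)$ has a maximizer. Every maximizer satisfies $f(y)\le f(0)+x^Ty$, and thus lies in a known ball $K$ of radius $e^{O(mL)}$.

Take $H(y,s)=\exp(\sum_is_i)-x^Ty$, so that $\Psi^*=-f^*(x)$. By (3), the assumptions of Theorem 4.1 hold with $L$ replaced by $\operatorname{poly}(m,L,\log\kappa)$. Apply the theorem with $\varepsilon/m$ in place of $\varepsilon$, and put $v=x^Ty-e^{-\varepsilon}f(y)$. □

The search theorem also applies outside multiplicative programming. In the next result, the negative eigenspaces of the quadratic functions may be unrelated to each other.

**Corollary 4.4** *Let $q_j(y)=y^TQ_jy+b_j^Ty+\beta_j$, $j=1,\dots,m$, where $Q_j$ is symmetric, $\|Q_j\|\le1$, and $\|b_j\|,|\beta_j|\le e^L$. Suppose that the $p$ smallest eigenvalues of each $Q_j$ have a nonnegative sum. Let $K\subseteq\mathbb B(0,1)$ be an $L$-body given by a separation oracle. Then $\max_jq_j$ can be minimized over $K$ to additive error $\varepsilon\in(0,1)$ at cost $C(p)\,\varepsilon^{-p/2}\operatorname{poly}(n,m,L,\log(1/\varepsilon))$.*

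*Proof* Let $\lambda\in[0,1]$ be the $p$th smallest eigenvalue of $Q_j$. By hypothesis, the positive part of $\lambda I-Q_j$ has trace at most $p\lambda$. Hence
$$q_j(\bar y_\mu)=E_\mu q_j-\langle Q_j,\Sigma_\mu\rangle\le E_\mu q_j+\lambda\big(p\|\Sigma_\mu\|-\operatorname{tr}\Sigma_\mu\big).$$
Apply Theorem 3.3 with $\tau=p$, $c=0$, $R=1$ and $\delta^2=\varepsilon/3$ to
$$\mathcal C=\{\mu:\ \bar y_\mu\in K,\ E_\mu q_j\le t+\varepsilon/3\text{ for all }j\}.$$
The mean of any returned pair has value at most $t+2\varepsilon/3$. If $t$ is at least the optimal value, then (14) holds at a minimizer with $\vartheta=\varepsilon e^{-L}/12$. Lemma 3.4 then gives a sound solver, and bisection on $t$ completes the proof. □

*Remark 4.5* The quadratic forms of [24] fit into this framework. Suppose the matrices $A_1^{-1/2}A_iA_1^{-1/2}$ have condition numbers at most $\kappa$. After a linear change of variables, each form $\frac12y^TA_iy$ is a positive multiple of a member of $\mathcal F_\kappa$. Theorem 4.1 then applies on convex bodies that avoid the origin, however large the fixed number $\kappa$ is. Sums of ratios $\sum_if_i/h_i$, with $h_i$ positive, concave and Lipschitz on $K$, are covered by $H(y,s)=\log\sum_i\exp(s_i-\log h_i(y))$.

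## 5 Can the Exponent Be Lowered?

The number $2\kappa$ entered through the elementary bound (3). We now show that it reflects the actual difficulty of the problem.

**Theorem 5.1** *Let $\kappa>1$, and let $k$ be an integer with $1\le k<2\kappa$. There are a ball $K\subset R^k$ and positive constants $L$, $c_0$ and $\varepsilon_0$ such that the following holds for $0<\varepsilon<\varepsilon_0$. Consider a possibly randomized algorithm that accesses the factors through their values and gradients. Suppose that, for all $f_1,\dots,f_{2k}\in\mathcal F_\kappa$ with $|\log f_i|\le L$ on $K$, it returns with probability at least $2/3$ a point $y\in K$ with*
$$\prod_if_i(y)\le(1+\varepsilon)\min_K\prod_if_i.$$
*Then it makes at least $c_0\,\varepsilon^{-k/2}$ evaluations in the worst case.*

*Proof* We first construct factors whose product is constant on a ball. Choose $\lambda\in(1,\kappa)$ with $k\lambda<2\kappa$. Let $g_1,\dots,g_{2k}$ be the coordinate vectors and their negatives, multiplied by $\sqrt{k\lambda}$. For small $a>0$, put
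$$\tilde f_i(y)=1+g_i^Ty+\frac\lambda2\|y\|^2+\frac{\kappa-\lambda}2(\|y\|-a)_+^2.$$
Half the squared distance to a ball is convex with a 1-Lipschitz gradient, so $\tilde f_i$ satisfies (2). With $u=(\|y\|-a)_+$, we have
$$\tilde f_i(y)\ge1-\sqrt{k\lambda}\,(a+u)+\frac\kappa2u^2\ge1-a\sqrt{k\lambda}-\frac{k\lambda}{2\kappa}.$$
Fix $a$ so that this bound is positive. Then $\tilde f_i\in\mathcal F_\kappa$.

For $\|y\|<a$, the Hessian of $\tilde f_1$ is $\lambda I$, which lies strictly between $I$ and $\kappa I$. Condition (2) says that $f-\frac12\|\cdot\|^2$ and $\frac\kappa2\|\cdot\|^2-f$ are convex, so it can be checked locally. Hence there is $\omega\in(0,1)$ such that $\tilde f_1e^{-w}\in\mathcal F_\kappa$ for every smooth $w$ supported in $\mathbb B(0,a/2)$ with $\|w\|_{C^2}\le\omega$.

The function $U=\sum_i\log\tilde f_i$ is smooth near the origin, and
$$U(0)=0,\qquad\nabla U(0)=\sum_ig_i=0,\qquad\nabla^2U(0)=2k\lambda I-\sum_ig_ig_i^T=0.$$
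Let $\chi:R^k\to[0,1]$ be smooth, equal to one on $\mathbb B(0,1/2)$, and supported in the open unit ball. Then $w_0(y)=\chi(y/\zeta)U(y)$ has $C^2$ norm $O(\zeta)$ as $\zeta\to0$. Fix $\zeta\le a/2$ so that this norm is at most $\omega/2$, and let $K=\mathbb B(0,\zeta/2)$. The *base instance* consists of $f_1=\tilde f_1e^{-w_0}$ and $f_i=\tilde f_i$ for $i\ge2$. Its product equals one on $K$.

Next we hide a small dip. Put $s=b\sqrt\varepsilon$ and $\psi_z(y)=2\varepsilon\,\chi((y-z)/s)$. For a large fixed $b$ and all small $\varepsilon$, we have $\|\psi_z\|_{C^2}\le\omega/2$. The ball $K$ contains $N\ge c_1\varepsilon^{-k/2}$ disjoint balls $\mathbb B(z,s)$, with $c_1>0$ independent of $\varepsilon$. For each of them, *instance $z$* is obtained by replacing $f_1$ with $f_1e^{-\psi_z}$.

All these instances satisfy the hypotheses with a common $L$. On $K$, the product in instance $z$ is $e^{-\psi_z}$. Its minimum is $e^{-2\varepsilon}$, and $(1+\varepsilon)e^{-2\varepsilon}<1$. So a correct output must lie in $\mathbb B(z,s)$.

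Suppose the algorithm makes at most $q$ evaluations. Fix its random choices and run it on the base instance. Its evaluation points and its output meet at most $q+1$ of the balls. On every other instance $z$, the run is identical and the output is wrong. Averaging over $z$ and the random choices gives $(q+1)/N\ge2/3$. □

*Remark 5.2* Take $k=\lceil2\kappa\rceil-1$. If $2\kappa$ is not an integer, then $k=\lfloor2\kappa\rfloor$, so the dependence on $\varepsilon$ in Theorem 4.1 and Corollary 4.2 is optimal up to logarithmic factors. If $2\kappa>2$ is an integer, our results place the optimal exponent between $\kappa-\frac12$ and $\kappa$. The lower bound concerns general factors given by oracles. It does not exclude faster methods for special factors, such as explicitly given quadratic functions.

## 6 Conclusions

Small condition numbers can make a product of quadratic forms convex. We have shown that any fixed bound on the condition numbers makes a much larger class of multiplicative programs approximable in polynomial time. The class allows general nonnegative, smooth and strongly convex factors that are positive on the feasible body. It allows any number of factors and variables, and any number of multiplicative constraints satisfied up to a factor $1+\varepsilon$. In the real-arithmetic oracle model, the optimal accuracy exponent is $\lfloor2\kappa\rfloor/2$ whenever $2\kappa$ is not an integer.

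The constant $C(\kappa)$ produced by the proof is very large, so we make no claim of practical efficiency, and we have not analyzed bit complexity. It remains to determine the best growth of this constant and the exact exponent when $2\kappa$ is an integer.
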